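\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\RR{\mathbb R}
\newcommand\cF{\mathcal F}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cW{\mathcal W}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[Matching Wealth Distributions]{Matching Wealth Distributions with Finitely Many Trading Dates: A Root-Exponential Rate, Sharp for Two- and Three-Point Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how small any policy can make the characteristic-function loss of B\"auerle and Vasileiadis in their investment problem. The market is of Black--Scholes type, with a positive risk premium and $T$ trading dates in a unit time interval. Let the target law have compact support, and let $\tau$ be the earliest time at which continuous trading could produce it. If $\tau<1$ and long and short positions of size $\sqrt T$ are allowed, we construct a policy with loss at most $\exp(-\sqrt{(1-\tau)T/2}+o(\sqrt T))$. No policy with positions of size $e^{o(\sqrt T)}$ improves the constant in this exponent if the target is supported on two or three points, or if it is finitely supported and its mean equals the initial wealth. If the mass of the target near its upper endpoint is bounded below by a power of the distance, no such policy has Wasserstein error below $e^{-C\sqrt T}$.
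\end{abstract}

\maketitle

{\small\noindent\textsc{Key words}: Distributional MDPs, Lower Bounds, Discrete Hedging, Skorokhod Embedding, Convex Order}

\section{Introduction}

In a distributional Markov Decision Process the controller tries to give the accumulated reward a prescribed law. B\"auerle and Vasileiadis (2026) measure the mismatch by a weighted $L^2$ distance of characteristic functions and minimize it by policy gradient descent. They point out that the minimum can be positive when the target is not reachable. This minimum bounds what better networks, larger batches or stronger convergence theorems could ever achieve.

We study it in their investment example (Section 5.2 of their paper), where one stock is traded at $T$ dates in order to shape terminal wealth. The two targets used there are generated by known policies and are thus reachable. We consider instead an investor who prescribes a floor and a cap for her wealth.

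\subsection{Motivation}
The following heuristic is not used in the proofs. Suppose that wealth is a martingale with conditionally Gaussian increments and should end in $\{0,1\}$. Let $d$ be the distance to the nearer of the two points, and choose an increment with standard deviation $d/c$. One such step multiplies the expectation of $\sqrt d$ by about $1-1/(8c^2)$, which favors a small $c$. But the step leaves $[0,1]$ with probability about $e^{-c^2/2}$, and a martingale cannot undo an overshoot on average.

If $e^{-\phi_n}$ is the error with $n$ dates left, the two effects balance when $c^2/2=\phi_n$ and $\phi_n-\phi_{n-1}=1/(8c^2)$. This gives $\phi_n\approx\sqrt{n/8}$.

\subsection{Extension to Markets with a Risk Premium}
If the mean of the target differs from the initial wealth, the difference has to be earned from the risk premium. This takes calendar time. Let $\tau$ be the earliest time at which continuous trading could deliver the target. Then only $(1-\tau)T$ dates are left for the procedure above.

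We show that this picture is exact for targets on two or three points. If the position limit is at least $\sqrt T$ and at most $e^{o(\sqrt T)}$, the optimal loss $\cL^*_T$ satisfies
\[
\lim_{T\to\infty}\frac{-\log \cL_T^*}{\sqrt T}=\sqrt{\frac{(1-\tau)^+}{2}} .
\]
The volatility, the weight and the position limit do not enter, except through $\tau$. The corresponding upper bound on the loss holds for every compactly supported target. Our lower bounds cover all randomized history-dependent policies within the position limit, hence all neural policies with a fixed compact action set. The policy which attains them uses leverage and short sales, which the experiments of B\"auerle and Vasileiadis (2026) exclude.

\subsection{Literature Review}
In complete markets the prices of a distribution were found by Dybvig (1988), and our $\tau$ is read off from his bounds. For two-point laws they reduce to the Neyman--Pearson solution of goal reaching and quantile hedging, see Browne (1999) and F\"ollmer and Leukert (1999). Guo et al.\ (2022) approach prescribed wealth distributions in continuous time by optimal transport. Bernard and Sturm (2022) extend cost-efficiency to incomplete markets by a relaxation in convex order, an idea which also appears in our construction. Carr and Sturm (2026) attain a target law by choosing the time of a sale.

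A second line of work concerns the replication of a given \emph{payoff} at equidistant dates. The $L^2$ error of delta hedging has order $T^{-1/2}$ for regular payoffs (Bertsimas et al., 2000) and $T^{-1/4}$ for digital options (Gobet and Temam, 2001). Hedging a payoff with the target law therefore gives polynomial bounds for our problem. We know of no earlier superpolynomial upper bound and of no earlier lower bound. Our results show that matching only the \emph{law} is far easier when $\tau<1$.

We use two classical tools from Skorokhod embedding: the theorem of Strassen (1965) and the decomposition of a law into two-point laws. The function $\sqrt d$ and its oscillating perturbations are borrowed from the proof that Hardy's inequality is sharp. A similar balance over geometric scales lies behind the rate $e^{-c\sqrt n}$ of Newman (1964) in rational approximation.

\subsection{Summary and Organization of the Article}
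Section 2 introduces the model and the time $\tau$. Section 3 constructs the policy. Section 4 contains the lower bounds and the sharp rate. Section 5 gives examples and explains the roles of the position limit and of the Gaussian tails. Two proofs are deferred to the Appendix.

\section{The Problem and Assumptions}

\subsection{Problem Formulation}
Let $B$ be a Brownian motion under $\PP$. Fix a volatility $\sigma>0$ and a market price of risk $\lambda>0$, and put $\tilde B_s=B_s+\lambda s$. Discounted wealth starts at $X_0=x_0$ and evolves by
\[
X_{t+1}=X_t+a_ty_{t+1},\qquad
y_{t+1}=\exp\Big(\sigma\big(\tilde B_{(t+1)/T}-\tilde B_{t/T}\big)-\frac{\sigma^2}{2T}\Big)-1
\]
for $t=0,\dots,T-1$, where $a_t$ is the discounted amount held in the stock. This is the model of B\"auerle and Vasileiadis (2026) with $\Delta t=1/T$ and $\lambda=(\mu-r)/\sigma$.

For a target law $\mu^*$ with characteristic function $\varphi^*$, the loss of a policy is
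\[
\cL=\int_\RR\big|\varphi^*(u)-\EE_\PP[e^{iuX_T}]\big|^2w(u)\,du .
\]
We write $\cW$ for the 1-Wasserstein distance between $\mu^*$ and the $\PP$-law of $X_T$.

\subsection{Controls}
Let $U_0,U_1,\dots$ be independent uniform variables, independent of $B$. Let $\cF_t$ be generated by $U_0,\dots,U_t$ and by $B$ up to time $t/T$. A \emph{policy} is an adapted sequence $(a_t)$ with $|a_t|\le A_T$, where $A_T$ is the position limit. The infima of $\cL$ and $\cW$ over all policies are $\cL_T^*$ and $\cW_T^*$.

Drawing $a_t$ from its conditional law given $X_t$ preserves the law of every $X_t$. So these are also the infima over randomized Markov policies.

\subsection{Assumptions and Some Implications}

\begin{assumption}\label{a1}
The weight $w$ is continuous and strictly positive, and $\int(1+u^2)w(u)\,du<\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The support $S$ of $\mu^*$ is compact, and $\ell:=\min S<x_0<h:=\max S$.
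\end{assumption}

\begin{assumption}\label{a3}
The position limit satisfies $\log(1+A_T)=o(\sqrt T)$.
\end{assumption}

Throughout, $T$ is sufficiently large. Constants $C$ and error terms may depend on the model and on parameters that have been fixed, but not on the date or the policy. Constants do not depend on $T$.

\subsubsection{The loss}
Characteristic functions at frequency $u$ differ by at most $|u|\cW$, so
\begin{equation}\label{LW}
\sqrt\cL\le C\cW .
\end{equation}
If $\chi$ is continuous and integrable with an integrable Fourier transform $\hat\chi$, then Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{parseval}
\Big|\EE_\PP[\chi(X_T)]-\int\chi\,d\mu^*\Big|\le\Big(\int\frac{|\hat\chi(u)|^2}{w(u)}\,du\Big)^{1/2}\sqrt\cL ,
\end{equation}
where $\hat\chi(u)=\int e^{-iux}\chi(x)\,dx$.

\subsubsection{The martingale measure}
Let $d\QQ/d\PP=e^{-\lambda B_1-\lambda^2/2}$. Under $\QQ$, the process $\tilde B$ is a Brownian motion and $X$ is a martingale. By H\"older's inequality, for every $p>1$ and every event $E$,
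\begin{equation}\label{holder}
\QQ(E)\le C_p\PP(E)^{1/p},\qquad \PP(E)\le C_p\QQ(E)^{1/p}.
\end{equation}
We rescale by $\kappa=\sigma/\sqrt T$ and write
\[
X_{t+1}=X_t+b_t\xi_{t+1},\qquad b_t=\kappa a_t,\qquad \xi_{t+1}=y_{t+1}/\kappa .
\]
Under both measures $\xi_{t+1}$ is independent of $\cF_t$, and $\EE_\QQ[\xi]=0$. The next lemma, proved in the Appendix, says that $\xi$ is almost standard normal.

\begin{lemma}\label{noise}
The following hold under $\PP$ and under $\QQ$, with $\Pr$ and $\EE$ referring to either measure.
\begin{itemize}
\item[a)] $\EE[\xi^2]=1+O(T^{-1/2})$ and $\EE|\xi|^3\le C$.
\item[b)] For fixed $K$, all $1\le c\le KT^{1/4}$ and both signs,
\[
\Pr(\pm\xi>c)=e^{-c^2/2+O(T^{1/4})},\qquad \EE(|\xi|-c)^+\le e^{-c^2/2+CT^{1/4}} .
\]
\item[c)] For fixed $\delta>0$ we have $\EE(|y|-\delta)^+\le e^{-T/C}$.
\end{itemize}
\end{lemma}

\subsubsection{The time needed to afford the target}
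Let $q$ be the quantile function of $\mu^*$, let $m$ be its mean, and let $Z$ be standard normal with distribution function $\Phi$. Put
\[
F=q\circ\Phi,\qquad \Gamma(v)=\EE[F(Z-v)] .
\]
Then $\Gamma$ is continuous and strictly decreasing from $h$ to $\ell$, and $\Gamma(0)=m$. We define
\[
\tau=\big(\Gamma^{-1}(x_0)/\lambda\big)^2 .
\]
Thus $\tau=0$ exactly when $m=x_0$, and
\begin{equation}\label{tau}
\tau\le s\quad\Longleftrightarrow\quad \Gamma(\lambda\sqrt s)\le x_0\le\Gamma(-\lambda\sqrt s).
\end{equation}
The two bounds are Dybvig's smallest and largest price of the law $\mu^*$ at time $s$. Indeed, the density of $\QQ$ on $\cF_t$ is a decreasing function of $B_{t/T}$. So the Hardy--Littlewood rearrangement inequality shows that every $\cF_t$-measurable $Y$ with $\PP$-law $\mu^*$ satisfies
\begin{equation}\label{dybvig}
\Gamma\big(\lambda\sqrt{t/T}\big)\le\EE_\QQ[Y]\le\Gamma\big(-\lambda\sqrt{t/T}\big).
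\end{equation}

\section{A Two-Phase Policy}

\begin{theorem}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold, and suppose that $\tau<1$ and $A_T\ge\sqrt T$. Then
\[
\cW_T^*\le e^{-\sqrt{(1-\tau)T/8}+o(\sqrt T)},\qquad \cL_T^*\le e^{-\sqrt{(1-\tau)T/2}+o(\sqrt T)} .
\]
\end{theorem}

Fix $\theta\in(\tau,1)$ and put $t_1=\lfloor\theta T\rfloor$ and $N=T-t_1$. A slow phase on the first $t_1$ dates earns the mean of the target. A fast phase on the last $N$ dates produces its shape.

\subsection{The Fast Phase}

\begin{lemma}\label{fast}
Let $\ell\le x_-\le x\le x_+\le h$. Starting from wealth $x$ and using $N$ dates and positions of size $O(T^{3/8})$, one can reach a law within Wasserstein distance $e^{-\sqrt{N/8}+CT^{1/4}}$ of the law on $\{x_-,x_+\}$ with mean $x$. The constants do not depend on $x$ and $x_\pm$.
\end{lemma}

\begin{proof}
We work under $\PP$. Let
\[
d(z)=\big(\min\{z-x_-,\,x_+-z\}\big)^+,\qquad \phi_n=\sqrt{n/8},\qquad c_n=\sqrt{2\phi_n}.
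\]
If $n>\sqrt N$ dates are left and wealth is $z$, choose $b=\pm d(z)/c_n$ with a fresh fair sign. If $n\le\sqrt N$, do not trade. Since $c_n\ge T^{1/8}/C$ while we trade, the positions $b/\kappa$ are $O(T^{3/8})$. The random sign makes every increment symmetric, so the mean of wealth stays equal to $x$.

For all real $v$,
\begin{equation}\label{root}
|1+v|^{1/2}\le1+\frac v2-\frac{v^2}8+C|v|^3 .
\end{equation}
The next wealth $z'$ satisfies $d(z')\le d(z)|1+\xi'/c_n|$, where $\xi'$ is $\xi$ times a fair sign. By \eqref{root} and Lemma \ref{noise} a),
\[
\EE\sqrt{d(z')}\le\sqrt{d(z)}\,\exp\Big(-\frac1{8c_n^2}+\frac C{c_n^3}\Big).
\]
We have $\sum_{j=n+1}^N(8c_j^2)^{-1}\ge\phi_N-\phi_n-1$ and $\sum_{j\le N}c_j^{-3}=O(T^{1/4})$. Moreover $d\le C\sqrt d$. Hence, when $n\ge\lfloor\sqrt N\rfloor$ dates are left,
\begin{equation}\label{decay}
\EE[d(X_{T-n})]\le e^{\phi_n-\phi_N+CT^{1/4}} .
\end{equation}
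For $n=\lfloor\sqrt N\rfloor$ this gives $\EE[d(X_T)]\le e^{-\phi_N+CT^{1/4}}$.

Trading stops once wealth has left $(x_-,x_+)$. A step taken with $n$ dates left overshoots this interval by at most $d(X_{T-n})(|\xi|/c_n-1)^+$. As $c_n^2/2=\phi_n$, Lemma \ref{noise} b) and \eqref{decay} bound the expected overshoot of that step by $e^{-\phi_N+CT^{1/4}}$. Summing over the steps yields
\[
\EE\big[\dist(X_T,\{x_-,x_+\})\big]\le e^{-\phi_N+CT^{1/4}} .
\]
Round $X_T$ to the nearer of $x_\pm$. This changes the law, and hence the mean, by at most this amount. The Wasserstein distance between two laws on $\{x_-,x_+\}$ is the absolute difference of their means, and the claim follows.
\end{proof}

\subsection{The Slow Phase}
Write $G(k)=\int(x-k)^+\mu^*(dx)$. A random variable $Y$ is \emph{below $\mu^*$ in convex order} if $\EE_\PP[Y]=m$ and $\EE_\PP(Y-k)^+\le G(k)$ for all $k$.

\begin{lemma}\label{slow}
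There are a policy on the first $t_1$ dates with $|a_t|\le C$ and an $\cF_{t_1}$-measurable $Y$ below $\mu^*$ in convex order such that $\EE_\PP|X_{t_1}-Y|\le e^{-T/C}$.
\end{lemma}

\begin{proof}
\emph{Step 1: smooth payoffs with price $x_0$.}
Since $\theta>\tau$, we have $\Gamma(\lambda\sqrt\theta)<x_0<\Gamma(-\lambda\sqrt\theta)$. For $\gamma<1$ close to $1$, the continuous and strictly increasing function
\[
m_\rho=x_0+\gamma\big(m-\Gamma(\rho\lambda\sqrt\theta)\big)
\]
therefore takes the value $m$ at some $\rho_0\in(-1,1)$. For $|\rho|<1$ define
\[
f_\rho(z)=m_\rho+\gamma\Big(\EE\Big[F\Big(\rho\,\frac{z-\lambda\theta}{\sqrt\theta}+\sqrt{1-\rho^2}\,Z\Big)\Big]-m\Big).
\]
All derivatives of $f_\rho$ are bounded. At $z=\tilde B_\theta$ the argument of $F$ is standard normal under $\PP$. Under $\QQ$ it is normal with mean $-\rho\lambda\sqrt\theta$ and variance $1$. Hence $\EE_\QQ[f_\rho(\tilde B_\theta)]=x_0$ and $\EE_\PP[f_\rho(\tilde B_\theta)]=m_\rho$, and Jensen's inequality gives
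\[
\EE_\PP\big(f_\rho(\tilde B_\theta)-k\big)^+\le\gamma G(k)+(1-\gamma)(m-k)^++|m_\rho-m| .
\]
Put $3\delta=(1-\gamma)\min\{m-\ell,h-m\}$ and $H=[\ell+\delta/2,h-\delta/2]$. On $(\ell,h)$ we have $G(k)>(m-k)^+$. We can therefore fix $\rho_-<\rho_0<\rho_+$ so close to $\rho_0$ that both $f_{\rho_\pm}$ take values in $[\ell+2\delta,h-2\delta]$ and
\begin{equation}\label{slack}
\max_{k\in H}\Big(\EE_\PP\big(f_{\rho_\pm}(\tilde B_\theta)-k\big)^+-G(k)\Big)<0 .
\end{equation}

\emph{Step 2: hedging with a stop.}
For $f=f_{\rho_\pm}$ let $V(s,z)=\EE[f(z+\sqrt{\theta-s}\,Z)]$, and hold
\[
a_t=\sigma^{-1}\partial_zV(t/T,\tilde B_{t/T}).
\]
These positions are bounded. The increments of $X_t-V(t/T,\tilde B_{t/T})$ are $\QQ$-martingale differences. Their second moments are $O(T^{-2})$, by It\^o's isometry, the Lipschitz continuity of $\partial_zV$ and \eqref{xiZ} below. Doob's inequality and \eqref{holder} give
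\[
\max_{t\le t_1}\big|X_t-V(t/T,\tilde B_{t/T})\big|\to0\quad\text{in $\PP$-probability.}
\]
Now modify the policy by ceasing to trade once $X$ leaves $[\ell+\delta,h-\delta]$. As $V$ takes values in $[\ell+2\delta,h-2\delta]$, this happens with probability tending to zero.

Let $Y^\pm$ be the projection of $X_{t_1}$ onto $H$. Then $Y^\pm\to f_{\rho_\pm}(\tilde B_\theta)$ in $L^1(\PP)$. Wealth can leave $H$ only in a single step from $[\ell+\delta,h-\delta]$. So Lemma \ref{noise} c) gives
\[
\EE_\PP|X_{t_1}-Y^\pm|\le T\,\EE_\PP(C|y|-\delta/2)^+\le e^{-T/C}.
\]

\emph{Step 3: adjusting the mean.}
For large $T$ we have $\EE_\PP[Y^-]<m<\EE_\PP[Y^+]$, and $\EE_\PP(Y^\pm-k)^+\le G(k)$ on $H$ by \eqref{slack}. Choose between the two policies at date $0$ with probabilities such that the resulting $Y$ has mean $m$. Since $Y\in H$, for $k\notin H$ we have $\EE_\PP(Y-k)^+=(m-k)^+\le G(k)$.
\end{proof}

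\subsection{The Complete Policy}

\begin{proof}[Proof of Theorem \ref{upper}]
Run the policy of Lemma \ref{slow}. By Strassen (1965), there is a kernel $P(x,\cdot)$ with mean $x$ such that $\EE_\PP[P(Y,\cdot)]=\mu^*$. Every law with mean $x$ is a mixture of laws with mean $x$ on at most two points, and the mixing measure can be chosen measurably (Kallenberg, 2002, Lemma 14.4).

Draw $(x_-,x_+)$ from the mixing measure of $P(Y,\cdot)$. Then apply Lemma \ref{fast} with $x=Y$ to the shifted wealth $Y+X_t-X_{t_1}$. The Wasserstein distance is convex under mixtures, so
\[
\cW\le e^{-T/C}+e^{-\sqrt{(1-\theta)T/8}+CT^{1/4}} .
\]
All positions are at most $\sqrt T$. Since $\theta\in(\tau,1)$ was arbitrary, the first bound follows. The second follows from \eqref{LW}.
\end{proof}

\section{Optimality of the Rate}

We now state the main result.

\begin{theorem}\label{lower}
Let Assumptions \ref{a1}--\ref{a3} hold and let $S$ be finite.
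\begin{itemize}
\item[a)] We have $\cL_T^*\ge e^{-\sqrt{T/2}-o(\sqrt T)}$.
\item[b)] If $S$ has two or three points, then $\cL_T^*\ge e^{-\sqrt{(1-\tau)^+T/2}-o(\sqrt T)}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{sharp}
Let Assumptions \ref{a1}--\ref{a3} hold with $A_T\ge\sqrt T$. Suppose that $S$ has two or three points, or that $S$ is finite and $m=x_0$. Then
\[
\lim_{T\to\infty}\frac{-\log\cL_T^*}{\sqrt T}=\sqrt{\frac{(1-\tau)^+}2},\qquad
\lim_{T\to\infty}\frac{-\log\cW_T^*}{\sqrt T}=\sqrt{\frac{(1-\tau)^+}8}.
\]
\end{corollary}

The corollary follows from Theorems \ref{upper} and \ref{lower} and from \eqref{LW}. For $\tau\ge1$ the required upper bound is attained by not trading.

Write $D_t=h-X_t$. The first lemma says that a large step risks an overshoot which cannot be repaired.

\begin{lemma}\label{over}
Let Assumption \ref{a3} hold and fix $K$. Uniformly in $\delta\in(0,1]$, $1\le c\le KT^{1/4}$ and $t<T$,
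\[
\QQ(D_T\le-\delta\mid\cF_t)\ge\delta^2e^{-c^2/2-o(\sqrt T)}\qquad\text{on }\{D_t>0,\ c|b_t|\ge D_t+2\delta\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{noise} b), we have $b_t\xi_{t+1}\ge c|b_t|$ with conditional probability at least $e^{-c^2/2-CT^{1/4}}$. In that case $D_{t+1}\le-2\delta$. Given $\cF_{t+1}$, the gain $X_T-X_{t+1}$ has mean zero and variance at most $2\sigma^2A_T^2$. By Cantelli's inequality it is at least $-\delta$ with probability at least $\delta^2/(1+2\sigma^2A_T^2)$.
\end{proof}

Now let $S$ be finite, and let $g$ be the distance from $h$ to the rest of $S$. Define the \emph{miss event}
\[
\cM=\{\dist(X_T,S)\ge1/T\}.
\]
The key estimate is that wealth inside the top gap of $S$ cannot be cleared faster than in Lemma \ref{fast}.

\begin{lemma}\label{trap}
Let Assumption \ref{a3} hold. Fix a compact interval $J\subset(0,g)$ and $\epsilon>0$. For large $T$, every policy and every $t\le T$,
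\[
\QQ(\cM\mid\cF_t)\ge e^{-\sqrt{(T-t)/8}-\epsilon\sqrt T}\qquad\text{on }\{D_t\in J\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a test function.}
Take $g'\in(\max J,g)$ and a small $\omega>0$, and put
\[
\psi_1(d)=\sqrt d\,\sin\big(\omega\log(g'/d)\big),\qquad \Lambda=\frac18+\frac{\omega^2}2 .
\]
Then $\frac12d^2\psi_1''=-\Lambda\psi_1$. The function $\psi_1$ is positive between its simple zeros $g'e^{-\pi/\omega}$ and $g'$, and this interval contains $J$. For small $\beta>0$, the component $I$ of $\{\psi_1+\beta>0\}$ containing $J$ has its closure in $(0,g)$, and $\psi_1+\beta$ changes sign at the endpoints of $I$.

Multiply $\psi_1+\beta$ by a cutoff and by a positive constant. This gives a smooth, compactly supported $\psi_0\le1$ which is positive on $I$, nonpositive elsewhere, and satisfies
\[
\tfrac12d^2\psi_0''(d)=-\Lambda\psi_0(d)+\beta'\quad\text{on }I
\]
for a constant $\beta'>0$. Put $\psi=\psi_0^+$. For $d\in I$ and $|b|\le d/c$, Taylor's formula and Lemma \ref{noise} a) yield
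\[
\EE_\QQ[\psi_0(d-b\xi)]\ge\psi(d)+\frac{b^2}{d^2}\Big(-\Lambda\psi(d)+\beta'-\frac C{\sqrt T}-\frac Cc\Big).
\]
Hence there is $c_*\ge1$ such that, for large $T$,
\begin{equation}\label{step}
\EE_\QQ[\psi(d-b\xi)]\ge\Big(1-\frac\Lambda{c^2}\Big)\psi(d)\qquad\text{if }d\in I,\ c\ge c_*,\ |b|\le d/c .
\end{equation}

\emph{Step 2: backward induction.}
Fix $\Lambda'>\Lambda$ and put $\phi_n=\sqrt{\Lambda'(n+n_0)}$ and $c_n=\sqrt{2\phi_n}$. Note that $\phi_n-\phi_{n-1}\ge\Lambda'/c_n^2$. So we can choose $n_0$ such that, for all $n\ge1$,
\begin{equation}\label{schedule}
c_n\ge c_*,\qquad 1-\Lambda/c_n^2\ge e^{-(\phi_n-\phi_{n-1})}.
\end{equation}
Let $t=T-n$. Suppose that $D_t\in I$ and $|b_t|>D_t/c_n$. Apply Lemma \ref{over} with $\delta=1/T$ and $c=c_n(1+2/(T\inf I))$, for which $c^2/2=\phi_n+o(1)$. It gives
\begin{equation}\label{large}
\QQ(\cM\mid\cF_t)\ge r_Te^{-\phi_n},
\end{equation}
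where $r_T=e^{-o(\sqrt T)}\le1$ does not depend on $n$ or the policy. We claim that
\[
\QQ(\cM\mid\cF_{T-n})\ge r_Te^{-\phi_n}\psi(D_{T-n}),\qquad n=0,\dots,T .
\]
For $n=0$ this holds because $D_T\in I$ implies $\cM$. Let $n\ge1$ and $t=T-n$. If $D_t\notin I$, the right-hand side vanishes. If $D_t\in I$ and $|b_t|>D_t/c_n$, use \eqref{large} and $\psi\le1$. In the remaining case, combine the claim for $n-1$ with \eqref{step} and \eqref{schedule}.

Finally, $\psi$ is bounded away from zero on $J$, and $\Lambda'$ can be taken arbitrarily close to $1/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For a) let $\theta=0$. For b) we may assume $\tau>0$, and we let $\theta$ be any number in $(0,\min\{\tau,1\})$. Put $k=\sqrt{(1-\theta)/8}$ and $t_0=\lfloor\theta T\rfloor$. It suffices to derive a contradiction from the assumption that, for some $\epsilon>0$ and along a subsequence of $T$, there are policies with
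\[
\sqrt\cL\le e^{-(k+3\epsilon)\sqrt T}.
\]

\emph{Step 1: a small loss makes a miss unlikely.}
Let
\[
\chi(x)=1-\prod_{z\in S}\Big(1-\frac{\sin^2(x-z)}{(x-z)^2}\Big).
\]
Expanding the product shows that $\chi$ is integrable and that $\hat\chi$ is bounded with compact support. Also $\chi=1$ on $S$, and $1-\chi(x)\ge\min\{\dist(x,S)^2,1\}/C$. So \eqref{parseval} gives $\PP(\cM)\le CT^2\sqrt\cL$. By \eqref{holder} with $p$ close to $1$,
\begin{equation}\label{miss}
\QQ(\cM)\le e^{-(k+2\epsilon)\sqrt T}.
\end{equation}
Let $\hat X$ be a point of $S$ nearest to $X_T$. By Cauchy--Schwarz and Assumption \ref{a3},
\begin{equation}\label{round}
\EE_\QQ|X_T-\hat X|\le1/T+C(1+A_T)\,\QQ(\cM)^{1/2}\to0 .
\end{equation}
The $\PP$-characteristic function of $\hat X$ converges to $\varphi^*$ in $L^2(w)$, because $\cL\to0$ and $\PP(\cM)\to0$. As $S$ is finite, the $\PP$-law of $\hat X$ converges to $\mu^*$.

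\emph{Step 2: no mass crosses the top gap after $t_0$.}
We show that for each $\eta\in(0,g/2)$,
\begin{equation}\label{cross}
\QQ(D_{t_0}>2\eta,\ \hat X=h)\to0 .
\end{equation}
Put $c=T^{1/5}$. Let $\zeta$ be the first date $t\ge t_0$ at which one of the following occurs, with $\zeta=\infty$ if there is none:
\begin{itemize}
\item[(i)] $D_t\in[\eta,2\eta]$;
\item[(ii)] $t<T$, $D_t>2\eta$ and $|b_t|>D_t/c$.
\end{itemize}
On $\{\zeta=t\}$ we have $\QQ(\cM\mid\cF_t)\ge e^{-(k+\epsilon)\sqrt T}$. In case (i) this follows from Lemma \ref{trap}. In case (ii) it follows from Lemma \ref{over}, applied with $2c$ and $\delta=1/T$. So \eqref{miss} gives $\QQ(\zeta\le T)\le e^{-\epsilon\sqrt T}$.

Suppose that $D_{t_0}>2\eta$, $\hat X=h$ and $\zeta=\infty$, and that $\cM$ does not occur. Then $D_T<\eta$, so $D$ moves from above $2\eta$ to below $\eta$ in a single step with $|b_t|\le D_t/c$. This requires $|\xi_{t+1}|>c/2$. By Lemma \ref{noise} b), such a step occurs with probability at most $Te^{-c^2/8+CT^{1/4}}\to0$. This proves \eqref{cross}.

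\emph{Step 3: part a).}
Here $t_0=0$. Choosing $2\eta<h-x_0$ in \eqref{cross} gives $\QQ(\hat X=h)\to0$. By \eqref{holder} this contradicts $\PP(\hat X=h)\to\mu^*(\{h\})>0$.

\emph{Step 4: part b).}
The martingale property and \eqref{round} give
\[
g\,\QQ(D_{t_0}\le2\eta,\ \hat X\ne h)\le\EE_\QQ\big[(h-\hat X)1_{\{D_{t_0}\le2\eta\}}\big]\le2\eta+o(1).
\]
Combine this with \eqref{cross} and let $\eta$ tend to zero slowly. We find that $\{\hat X=h\}$ agrees with an event in $\cF_{t_0}$ up to $\QQ$-probability $o(1)$. The same holds for $\{\hat X=\ell\}$, since $-X$ is the wealth process of the policy $-a$.

As $S$ has at most three points, these two events determine $\hat X$. Hence there are $S$-valued $\cF_{t_0}$-measurable variables $Y_T$ with $\QQ(Y_T\ne\hat X)\to0$. Their $\PP$-laws converge to $\mu^*$, and $\EE_\QQ[Y_T]\to x_0$ by \eqref{round}. Apply \eqref{dybvig} with the law of $Y_T$ in place of $\mu^*$ and pass to the limit. This yields
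\[
\Gamma(\lambda\sqrt\theta)\le x_0\le\Gamma(-\lambda\sqrt\theta).
\]
By \eqref{tau} we get $\tau\le\theta$, a contradiction.
\end{proof}

The order $\sqrt T$ of the exponent is not caused by atoms. The following result is proved in the Appendix.

\begin{theorem}\label{edge}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that $\mu^*([h-\delta,h])\ge\delta^\alpha$ for some $\alpha>0$ and all small $\delta>0$. Then $\cW_T^*\ge e^{-C\sqrt T}$ for large $T$. If moreover $w(u)\ge(1+u^2)^{-k}/C$ for some integer $k$, then also $\cL_T^*\ge e^{-C\sqrt T}$.
\end{theorem}

We do not determine the exact constant for continuous targets, nor for targets on four or more points with $m\ne x_0$. For a continuous target and a Gaussian weight, our lower bound concerns $\cW$ only.

\section{Applications}

In the first two examples Assumptions \ref{a1}--\ref{a3} hold and $A_T\ge\sqrt T$.

\subsection{Reaching a Goal with a Given Probability}
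Let $\mu^*=(1-p)\delta_\ell+p\delta_h$ with $0<p<1$. Then $\Gamma(v)=\ell+(h-\ell)\Phi(\Phi^{-1}(p)-v)$, and
\[
\tau=\frac1{\lambda^2}\Big(\Phi^{-1}(p)-\Phi^{-1}\Big(\frac{x_0-\ell}{h-\ell}\Big)\Big)^2 .
\]
Suppose that $\tau<1$. By Corollary \ref{sharp}, the largest $T$ with $\cW_T^*>\epsilon$ is
\[
\frac{8+o(1)}{1-\tau}\,\log^2\frac1\epsilon\qquad(\epsilon\to0).
\]
Delta hedging a digital option to $L^2$ accuracy $\epsilon$ takes of the order of $\epsilon^{-4}$ dates.

\subsection{Targets with a Density}
Uniform, Beta and Epanechnikov laws satisfy the hypothesis of Theorem \ref{edge}. If $\tau<1$, Theorems \ref{upper} and \ref{edge} give $-\log\cW_T^*=\Theta(\sqrt T)$ for each of them.

\subsection{The Position Limit}
Assumption \ref{a3} cannot be dropped. With unlimited positions, draw $X^*\sim\mu^*$ at date $0$ and choose $b_t=\pm|X^*-X_t|/c$ with fresh fair signs and a large constant $c$. By \eqref{root},
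\[
\EE_\PP|X^*-X_T|^{1/2}\le Ce^{-T/(16c^2)}.
\]
Since $|e^{iux}-e^{iuz}|\le2|u|^{1/2}|x-z|^{1/2}$, we get $\cL\le e^{-T/C}$ for every compactly supported target, even if $\tau>1$. The loss is blind to the rare and very large losses of this doubling strategy. Bounding the action set thus changes the optimal value of the problem.

\subsection{Truncated Noise}
B\"auerle and Vasileiadis (2026) analyze their algorithm on an event where the noise is bounded. Suppose that $m=x_0$ and that the standardized Brownian increments are conditioned to lie in a fixed symmetric interval. Then $\xi$ is bounded. Decompose $\mu^*$ into two-point laws with mean $x_0$, and run the fast phase from date $0$ with a large constant $c$ in place of $c_n$.

This policy never overshoots, and each step contracts $\EE\sqrt d$ by a fixed factor. Hence $\cW\le e^{-T/C}$. The root-exponential barrier therefore comes from the tails that such a truncation removes.

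\section{Appendix}

\subsection{Bounds on the Returns}

\begin{proof}[Proof of Lemma \ref{noise}]
We have $\xi=(e^{\kappa Z'-\kappa^2/2}-1)/\kappa$. Here $Z'$ is the increment of $\sqrt T\tilde B$ over one period. It is normal with variance $1$, and its mean is $0$ under $\QQ$ and $\lambda/\sqrt T$ under $\PP$. Taylor's formula gives
\begin{equation}\label{xiZ}
|\xi-Z'|\le C\kappa(1+Z'^2)e^{\kappa|Z'|},
\end{equation}
which proves a).

The event $\{\pm\xi>c\}$ equals $\{\pm Z'>c'\}$, where
\[
c'=\pm\Big(\frac{\log(1\pm\kappa c)}\kappa+\frac\kappa2\Big)=c+O(\kappa c^2).
\]
Since $\kappa c^3=O(T^{1/4})$, the usual Gaussian tail estimates give the first statement of b). The second follows from the first and from
\[
\EE(|\xi|-c)^+\le c\Pr(|\xi|>c)+\big(\EE[\xi^2]\Pr(|\xi|>2c)\big)^{1/2}.
\]
For c), note that $|y|>\delta$ forces $|Z'|\ge\sqrt T/C$, and use Cauchy--Schwarz.
\end{proof}

\subsection{Further Proofs}

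\begin{proof}[Proof of Theorem \ref{edge}]
The weight $(1+u^2)^{-2}$ satisfies all hypotheses. By \eqref{LW} it is therefore enough to treat $\cL$.

Put $\delta=e^{-\sqrt T}$. Choose smooth functions with
\[
1_{[h-\delta,h]}\le\chi_1\le1_{[h-2\delta,h+\delta]},\qquad 1_{[\ell,h]}\le\chi_2\le1_{(\ell-1,h+\delta)},
\]
whose Sobolev $H^k$ norms are $O(\delta^{-k})$. By \eqref{parseval},
\begin{equation}\label{twotests}
\PP(D_T\le2\delta)\ge\delta^\alpha-C\delta^{-k}\sqrt\cL,\qquad \PP(D_T\le-\delta)\le C\delta^{-k}\sqrt\cL .
\end{equation}
We may assume that $C\delta^{-k}\sqrt\cL\le\delta^\alpha/2$, since otherwise we are done. Then \eqref{holder} gives $\QQ(D_T\le2\delta)\ge\delta^{2\alpha}/C$.

We show that small steps alone cannot bring this much mass so close to $h$. Let $j=2\alpha+1$ and $c=KT^{1/4}$. For $|z|\le1/2$ we have $(1-z)^{-j}\le1+jz+C_jz^2$. Also $|\EE_\QQ[\xi1_{\{|\xi|\le c/2\}}]|\le2\EE_\QQ[\xi^2]/c$. So, with a larger $C_j$ that does not depend on $K$,
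\[
\EE_\QQ\big[(1-v\xi)^{-j}1_{\{|\xi|\le c/2\}}\big]\le1+C_j/c^2\qquad\text{for }|v|\le1/c .
\]
Let $E_t$ be the event that $|b_s|\le D_s/c$ and $|\xi_{s+1}|\le c/2$ for all $s<t$. On $E_t$ we have $D_t>0$, and
\[
(1+C_j/c^2)^{-t}D_t^{-j}1_{E_t}
\]
is a nonnegative $\QQ$-supermartingale.

Let $\zeta$ be the first $t<T$ with $D_t>2\delta$ and $|b_t|>D_t/c$, with $\zeta=\infty$ if there is none. Suppose that $D_T\le2\delta$, that $\zeta=\infty$ and that all $|\xi_t|\le c/2$. Then $E_t$ holds at the first date with $D_t\le2\delta$. The maximal inequality and Lemma \ref{noise} b) therefore give
\[
\QQ(D_T\le2\delta)\le\QQ(\zeta<T)+\Big(\frac{2\delta}{h-x_0}\Big)^je^{C_j\sqrt T/K^2}+Te^{-K^2\sqrt T/8+CT^{1/4}} .
\]
Fix $K$ so large that the last two terms are $o(\delta^{2\alpha})$. Then $\QQ(\zeta<T)\ge\delta^{2\alpha}/C$.

At the date $\zeta$ we have $2c|b_\zeta|\ge D_\zeta+2\delta$. Lemma \ref{over} gives $\QQ(D_T\le-\delta)\ge e^{-C\sqrt T}$. By \eqref{holder} and the second inequality in \eqref{twotests}, we conclude that $\cL\ge e^{-C\sqrt T}$.
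\end{proof}

\end{document}
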